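# Two inertial steps beat one for unconstrained strongly monotone problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider unconstrained equilibrium problems on Hadamard manifolds given by a $\mu$-strongly monotone, $L$-Lipschitz vector field, and put $\kappa=L/\mu$. We ask what Polyak's $p$-step inertial method can guarantee independently of the curvature and the dimension. For $p=1$ and $\kappa\ge4$, no prescribed coefficients improve on the worst-case factor $\sqrt{1-\kappa^{-2}}$ per step of the method without inertia. The same barrier holds for the Riemannian extragradient, corrected extragradient and optimistic methods with step sizes in a fixed compact subset of $(0,\infty)$. In contrast, for every $p$ we construct periodic coefficients that reach relative accuracy $\varepsilon$ in $O(p^6\kappa^{1+1/p}\log(2\kappa^{1/p})\log(1/\varepsilon))$ explicit steps on every Hadamard manifold. Thus a second inertial step lowers the exponent of $\kappa$ from $2$ to at most $3/2$, and logarithmically many inertial steps recover the Euclidean optimum up to logarithmic factors.

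## 1. INTRODUCTION

Hadamard manifolds support much of convex and monotone analysis, and most first-order methods have been carried over to them. Their complexity bounds usually acquire factors that depend on a lower bound for the curvature. We ask how much of the speed-up due to inertia and extragradient steps survives without such a bound.

Let $K$ be a closed convex subset of a Hadamard manifold $\mathbb P$, and let $h:K\times K\to\mathbb R$ vanish on the diagonal. The equilibrium problem asks for $x\in K$ with
$$h(x,y)\ge0\quad\text{for all }y\in K.\tag{1.1}$$
We treat the case $K=\mathbb P$, $h(x,y)=\langle F(x),\exp_x^{-1}y\rangle$, whose solutions are the zeros of the vector field $F$. Any unconstrained problem with $h(x,\cdot)$ convex and differentiable reduces to this case: let $F(x)$ be the gradient of $h(x,\cdot)$ at $x$. Suppose that $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and write $\kappa=L/\mu$.

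The simplest algorithm is the forward method
$$t_{k+1}=\exp_{t_k}(-\rho F(t_k)).\tag{1.2}$$
Cai et al. [5] observed that it needs $O(\kappa^2\log(1/\varepsilon))$ steps whatever the curvature. In Hilbert spaces the extragradient method needs only $O(\kappa\log(1/\varepsilon))$ steps [18], and this order is optimal [3]. With $w_k=\exp_{t_k}(-\rho F(t_k))$ and $\Gamma$ denoting parallel transport, its two usual Riemannian versions are
$$t_{k+1}=\exp_{t_k}\big(-\rho\,\Gamma_{t_k,w_k}F(w_k)\big),\qquad t_{k+1}=\exp_{w_k}\big(\exp_{w_k}^{-1}t_k-\rho F(w_k)\big).\tag{1.3}$$
The second is called the corrected extragradient method. The rates proved for these methods depend on curvature bounds [11, 13, 20]. For min-max problems, Roux et al. [16] nearly match the Euclidean number of gradient calls, using implicit subproblems. As far as we know, no explicit method was known to improve on $\kappa^2$ for general strongly monotone fields independently of the curvature.

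A second source of speed is inertia. On a manifold, Polyak's multi-step method [15] reads
$$t_{k+1}=\exp_{t_k}\Big(-\sum_{i=1}^p\theta_{k,i}\exp_{t_k}^{-1}t_{k-i}-\rho_kF(t_k)\Big),\qquad t_{-p}=\dots=t_0.\tag{1.4}$$
Negative coefficients $\theta_{k,i}$ are known to help on monotone problems [19]. The expectation that several inertial steps should be better than one motivates the two-step methods of Iyiola and Shehu [12] and, on Hadamard manifolds, of Abass, Adamu and Aphane [1]. The latter paper is our starting point. Its inertial coefficients are summable, its two extrapolations lie on a single geodesic, and it gives no rate. The quantitative results of Després and Pischke [8] for one-step inertia also assume a summability condition. These works leave open whether a second inertial step gives a provable advantage on Hadamard manifolds.

Our contributions are the following.

(i) **One inertial step gives no worst-case gain.** For $p=1$, $\kappa\ge4$ and any prescribed real coefficients, (1.4) cannot guarantee a better factor per step than the factor $\sqrt{1-\kappa^{-2}}$ of (1.2) (Corollary 4.7). The bad manifold depends on the method and on the number of steps.

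(ii) **Extragradient steps do not help either.** The same bound holds for a class of adaptive methods with unlimited memory that move vectors by parallel transport along their own paths (Theorem 4.6). It includes both methods (1.3) with step sizes in a fixed compact subset of $(0,\infty)$.

(iii) **Two inertial steps break the barrier.** For $p=2$, periodic coefficients give $O(\kappa^{3/2}\log(2\kappa)\log(1/\varepsilon))$ steps on every Hadamard manifold. For general $p$ we obtain the exponent $1+1/p$ (Theorem 3.6). The assumptions on $F$ are needed only on a ball around the solution.

(iv) **Logarithmically many inertial steps are nearly optimal.** For $\kappa\ge2$ they give $O(\kappa\log^6\kappa\,\log(1/\varepsilon))$ steps. For a merely monotone Lipschitz field with a zero within distance $\Delta$ of $t_0$, they give a residual of at most $\varepsilon$ in $L\Delta/\varepsilon$ steps, up to logarithmic factors (Corollary 3.7).

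The separation between (i) and (iii) is caused by curvature. In a Hilbert space, (1.4) with $p=1$ and $\theta_{k,1}$ alternating between $0$ and $-1$ is the extragradient method. On a manifold, $\exp_{t_k}^{-1}t_{k-1}$ only retraces the last geodesic, while $\exp_{t_k}^{-1}t_{k-2}$ closes a triangle.

The upper bound builds on Halpern's anchoring [9] and on nested regularization [2, 6]. In the lower bound, the amplification of small errors by negative curvature goes back to Hamilton and Moitra [10], and the realization of such errors by bumps to Criscitiello and Boumal [7]. Our examples are warped products in the sense of Bishop and O'Neill [4].

## 2. PRELIMINARIES

Throughout, $\mathbb P$ is a finite-dimensional Hadamard manifold with distance $d$, and $\Gamma_{x,y}$ is parallel transport from $y$ to $x$ along the geodesic. We use three standard facts [17].

- (P1) Geodesics minimize length, and $d(\exp_x\xi,\exp_x\xi')\ge\|\xi-\xi'\|$.
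- (P2) For any geodesics $\gamma_1,\gamma_2$, the function $t\mapsto d(\gamma_1(t),\gamma_2(t))$ is convex.
- (P3) The field $y\mapsto-\exp_y^{-1}x$ is the gradient of the $1$-strongly convex function $\frac12d^2(x,\cdot)$.

**Definition 2.1.** A field $F$ is *$\mu$-strongly monotone*, respectively *$L$-Lipschitz*, on a convex set if for all $x,y$ in that set
$$\langle\Gamma_{x,y}F(y)-F(x),\exp_x^{-1}y\rangle\ge\mu d^2(x,y),\qquad\text{respectively}\qquad\|\Gamma_{x,y}F(y)-F(x)\|\le Ld(x,y).$$
For $\mu=0$ it is called *monotone*. For smooth $F$ these properties follow from $\langle\nabla_\xi F,\xi\rangle\ge\mu\|\xi\|^2$ and $\|\nabla F\|\le L$.

The next two lemmas are essentially known (compare [5, 14]).

**Lemma 2.2.** *Let $F$ be $\mu$-strongly monotone, $\mu\ge0$, and $L$-Lipschitz on a closed ball $\mathcal B$ centred at a zero $x^*$ of $F$. Let $\rho>0$ and $Ex=\exp_x(-\rho F(x))$.*

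*(i) For $x\in\mathcal B$ there is a unique $Qx\in\mathcal B$ with $\exp_{Qx}^{-1}x=\rho F(Qx)$. The map $Q$ fixes $x^*$ and is $(1+\rho\mu)^{-1}$-Lipschitz.*

*(ii) If $x,Ex\in\mathcal B$, then*
$$d(Ex,Qx)\le\rho^2L\|F(x)\|,\qquad\|F(Ex)\|^2\le(1-2\rho\mu+\rho^2L^2)\|F(x)\|^2.$$

*Proof.* The field $H(y)=\rho F(y)-\exp_y^{-1}x$ is continuous and $1$-strongly monotone, and its outward normal component on $\partial\mathcal B$ is nonnegative. By Brouwer's theorem it has a zero $Qx$, which is unique.

Suppose $y=Qx$ and $y'=Qx'$ are distinct. The convex function $t\mapsto d(\exp_yt\rho F(y),\exp_{y'}t\rho F(y'))$ has derivative at least $\rho\mu d(y,y')$ at $0$, and its value at $1$ is $d(x,x')$. This proves (i).

Next, $d(Ex,Qx)\le\|H(Ex)\|=\rho\|e\|$, where $e=\Gamma_{x,Ex}F(Ex)-F(x)$. Since $\|e\|\le\rho L\|F(x)\|$ and $\langle e,F(x)\rangle\le-\rho\mu\|F(x)\|^2$, (ii) follows. □

In particular, if the assumptions hold on all of $\mathbb P$, then (1.2) with $\rho=\mu/L^2$ satisfies
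$$\|F(t_k)\|\le(1-\kappa^{-2})^{k/2}\|F(t_0)\|.\tag{2.1}$$

For $u\in\mathbb P$ and $r>0$, define the pull towards the *anchor* $u$ by
$$A_{u,r}x=\exp_x\Big(\frac1{r+1}\exp_x^{-1}u\Big).$$
By (P2),
$$d(A_{u,r}x,A_{v,r}y)\le\frac{d(u,v)+r\,d(x,y)}{r+1}.\tag{2.2}$$

**Lemma 2.3.** *Let $T:\mathcal B\to\mathcal B$ be nonexpansive, put $D(x)=d(x,Tx)$, and let $R_ru$ be the fixed point of the contraction $A_{u,r}T$. Then $R_r$ is nonexpansive, fixes the fixed points of $T$, and preserves every closed convex set that $T$ preserves. Moreover,*
$$d(u,R_ru)=rD(R_ru),\qquad D(R_ru)\le D(y)+\frac2r\,d(u,y)\qquad(u,y\in\mathcal B).$$

*Proof.* The first assertions follow from (2.2) and the contraction principle. The identity holds because $R_ru$ divides the segment from $u$ to $TR_ru$ in the ratio $r:1$. Hence
$$(r+1)D(R_ry)=d(y,TR_ry)\le D(y)+d(y,R_ry)=D(y)+rD(R_ry),$$
so $D(R_ry)\le D(y)$. Finally, $d(u,R_ru)\le d(y,R_ry)+2d(u,y)$. □

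**Lemma 2.4** ([4]). *Let $M$ be a surface with metric $g_M$, let $f>0$ be smooth on $M$, and let $(S,g_S)$ be a unit sphere. Give $M\times S$ the metric $g_M+f^2g_S$. Call vectors tangent to $M$ horizontal and vectors tangent to $S$ vertical.*

*(i) If $M$ has nonpositive curvature, $\operatorname{Hess}f\ge0$ and $\|\operatorname{grad}f\|\ge1$, then $M\times S$ has nonpositive sectional curvature.*

*(ii) The slices $M\times\{\omega\}$ are totally geodesic. For fields $X$ on $M$ and $Y,Y'$ on $S$,*
$$\nabla_XY=\nabla_YX=\frac{Xf}{f}\,Y,\qquad\nabla_YY'=\nabla^S_YY'-\langle Y,Y'\rangle\frac{\operatorname{grad}f}{f}.$$

*(iii) Along a geodesic $(z(t),\omega(t))$, the quantity $f^2|\dot\omega|_S$ is constant, and the acceleration of $z$ in $M$ is $f|\dot\omega|_S^2\operatorname{grad}f$.*

## 3. MAIN RESULT

**Assumption 3.1.**

(A1) $F$ has a zero $x^*$ with $d(t_0,x^*)\le\Delta$.

(A2) $F$ is $\mu$-strongly monotone, $\mu\ge0$, and $L$-Lipschitz on the closed ball $\mathcal B$ with centre $x^*$ and radius $2\Delta$.

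The error of a forward step, relative to the implicit step $Q$, is proportional to the residual $\|F\|$. Over a long run these errors can make the residual grow. Our algorithm restores a small residual by short anchored runs, on several time scales.

**Algorithm 3.2.** Multi-step inertial forward method.

**Initialization:** Given an integer $p\ge1$, a number $\kappa\ge1$ and a level $J\in\{0,\dots,p-1\}$, put
$$\Lambda=\lceil20+6\log p+2\log\kappa^{1/p}\rceil,\quad n=\max\{2,\lceil\kappa^{1/p}/\Lambda\rceil\},\quad q=3\Lambda n,\quad m=pq,$$
$$N=\frac{288\,pm^2}{n},\qquad\rho=\frac1{2NL},\qquad\tau_j=Nm^j,\qquad r_j=\frac{n\tau_j}{m}.$$

**Calls:** For a map $G$, define the calls of level $0,1,\dots,J$ by
$$\mathcal S_0[G]=G^N,\qquad\mathcal S_{j+1}[G](u)=\big(\mathcal S_j[G]\big)^m\Big(\big(\mathcal S_j[A_{u,r_{j+1}}G]\big)^q(u)\Big).$$
Products and powers denote composition.

**Iterative step:** Starting from $t_0$, apply $\mathcal S_J[E]$ repeatedly, where $Ex=\exp_x(-\rho F(x))$. One application is called a *cycle*.

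The number $N=2592p^3\Lambda^2n$ is an integer, and $\log N\le\Lambda/2+2\log\Lambda\le\Lambda$. Also $\Lambda=O(\sqrt p\,\log(2\kappa^{1/p}))$ and $\Lambda^2n\le2\Lambda^2+\Lambda\kappa^{1/p}$. Therefore
$$m^p\ge\kappa,\qquad q\ge2(n+1)\log N,\qquad N=O\big(p^4\kappa^{1/p}\log(2\kappa^{1/p})\big).\tag{3.1}$$
All implied constants in this section are absolute.

**Lemma 3.3.** *Algorithm 3.2 is an instance of (1.4) with prescribed periodic coefficients $\theta_{k,i}\in[-1,0]$ and $\rho_k\in\{0,\rho\}$, at most one of which is nonzero in each step. A cycle takes at most $3(p+1)^2Nm^J$ steps.*

*Proof.* The algorithm stores a current point $x$ and at most $p-1$ anchors. Its operations are forward steps, pulls towards an anchor, and assignments of $x$ to an anchor. Keep the last $p+1$ iterates in the form $(*,u_1,\dots,u_{p-1},x)$.

A forward step or a pull is one step of (1.4), and produces $(u_1,\dots,u_{p-1},x,x')$. A step with a single coefficient $\theta_{k,i}=-1$ copies $t_{k-i}$. Copying $u_1,\dots,u_{p-1}$ and then $x'$ restores the form. For an assignment, take $x'=x$ and copy $x'$ in place of the anchor concerned. So each operation costs $p+1$ steps.

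A cycle contains $N(m+q)^J\le3Nm^J$ forward steps. Each is followed by at most $p-1$ pulls, and there are fewer assignments than forward steps. □

For the analysis put
$$\alpha=\frac1{32pm},\qquad\delta_0=\frac2N,\qquad\delta_{j+1}=e^{\alpha m}\Big(1+\frac{5n}m\Big)\delta_j.$$
Since $5n/m\le1/(12p)$, for $j\le p$ we have $\delta_j\le3/N$, and hence
$$3\delta_j\tau_j/r_j=3\delta_jm/n\le\alpha.\tag{3.2}$$

Let $T,G:\mathcal B\to\mathcal B$, where $T$ is nonexpansive and has a fixed point $z$. No continuity of $G$ is assumed. A *gauge of slope $\ell$* for $(T,G)$ is a function
$$V(y)=d(y,Ty)+\ell\,d(y,z)+b,\qquad\ell,b\ge0,$$
such that
$$d(Gx,Tx)\le\frac{V(y)}N+\frac{d(x,y)}{N^2}\qquad\text{for all }x,y\in\mathcal B.\tag{3.3}$$
We compare the calls with the exact maps
$$S_0=T^N,\qquad S_{j+1}=S_j^mR_{r_{j+1}}.$$
By Lemma 2.3, $S_j$ fixes $z$ and has Lipschitz constant at most $(\operatorname{Lip}T)^{\tau_j}$. None of $T$, $R_r$, $S_j$ increases $V$, and
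$$V(R_ru)\le V(y)+(2/r+\ell)\,d(u,y).\tag{3.4}$$

**Lemma 3.4.** *Let $j\le p-1$, and let $V$ be a gauge of slope $\ell\le1/r_j$ for $(T,G)$. Then*
$$d(\mathcal S_j[G]u,S_ju)\le\delta_j\tau_jV(y)+\alpha\,d(u,y)\qquad\text{for all }u,y\in\mathcal B.\tag{3.5}$$
*For $j=0$ the same bound holds for $d(G^iu,T^iu)$, $0\le i\le N$.*

*Proof.* We argue by induction on $j$, for all pairs and gauges at once. For $j=0$, put $e_i=d(G^iu,T^iu)$. Applying (3.3) to $G^iu$ and $T^iy$ gives
$$e_{i+1}\le(1+N^{-2})e_i+V(y)/N+d(u,y)/N^2.$$
So $e_i\le2V(y)+2d(u,y)/N$ for $i\le N$, which implies the claim.

Assume (3.5) at level $j$. Let $r=r_{j+1}=n\tau_j$ and $\ell\le1/r$. Fix $u$, and put
$$T'=A_{u,r}T,\qquad G'=A_{u,r}G,\qquad z'=R_ru.$$

*The anchored run.* For every $y$,
$$d(T'y,Ty)=\frac{d(u,Ty)}{r+1}\le d(z',Tz')+\frac{d(y,z')}{r+1}.$$
It follows that
$$V(y)\le V'(y):=d(y,T'y)+(\ell+1/r)\,d(y,z')+V(z').$$
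As $A_{u,r}$ is nonexpansive, $V'$ is a gauge for $(T',G')$. Its slope is at most $2/r\le1/r_j$, and $V'(z')=V(z')$.

The exact map of level $j$ for $T'$ fixes $z'$ and has Lipschitz constant at most $(1+1/r)^{-\tau_j}\le n/(n+1)$. Since $\alpha\le1/(2n+2)$, the induction hypothesis with $y=z'$ yields
$$d(\mathcal S_j[G']x,z')\le\Big(1-\frac1{2n+2}\Big)d(x,z')+\delta_j\tau_jV(z').$$
By Lemma 2.3, $d(u,z')\le n\tau_jV(z')$. Using (3.1), the point $x_0=(\mathcal S_j[G'])^qu$ therefore satisfies
$$d(x_0,z')\le\big(n/N+(2n+2)\delta_j\big)\tau_jV(z')\le5n\delta_j\tau_jV(z').$$

*The run without the new anchor.* Put $x_i=(\mathcal S_j[G])^ix_0$ and $y_i=S_j^iz'$. Then $V(y_i)\le V(z')$, and the induction hypothesis with $y=y_i$ gives
$$d(x_{i+1},y_{i+1})\le(1+\alpha)d(x_i,y_i)+\delta_j\tau_jV(z').$$
Consequently, for $0\le i\le m$,
$$d(x_i,y_i)\le e^{\alpha m}(m+5n)\delta_j\tau_jV(z')=\delta_{j+1}\tau_{j+1}V(z').\tag{3.6}$$
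Here $x_m=\mathcal S_{j+1}[G]u$ and $y_m=S_{j+1}u$. By (3.4), $V(z')\le V(y)+3d(u,y)/r$ for every $y$. Together with (3.2), this proves (3.5) at level $j+1$. □

For $x\in\mathcal B$, put $\tilde Ex=Ex$ if $Ex\in\mathcal B$, and $\tilde Ex=Qx$ otherwise. For $x,y\in\mathcal B$,
$$\rho\|F(x)\|\le\rho\|F(Qy)\|+\rho L\,d(x,Qy)\le2d(y,Qy)+\frac{d(x,y)}{2N}.\tag{3.7}$$
By Lemma 2.2(ii), $V_0(y)=d(y,Qy)$ is therefore a gauge of slope $0$ for $(Q,\tilde E)$.

**Lemma 3.5.** *Under Assumption 3.1, if $d(u,x^*)\le\Delta$, then the computations of $\mathcal S_J[E]u$ and $\mathcal S_J[\tilde E]u$ coincide.*

*Proof.* Consider the computation with $\tilde E$. Each call of level $j$ in it has the form $\mathcal S_j[A\tilde E]$, where $A$ is a composition of pulls with distinct parameters $r_i$, $i>j$. Hence $d(Ax,x)\le4\Delta/r_j$ on $\mathcal B$, and
$$V(y)=d(y,AQy)+4\Delta/r_j\ge V_0(y)$$
is a gauge of slope $0$ for $(AQ,A\tilde E)$. It satisfies $V(x^*)\le8\Delta/r_j$. By (3.5) and (3.2), the output of the call is within $5\alpha\Delta$ of the output of the corresponding exact map.

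That exact map preserves every ball about $x^*$ in $\mathcal B$ that contains the anchors of $A$. Let $\sigma$ be the largest distance from $x^*$ of the current point and the anchors in use. Then a completed call increases $\sigma$ by at most $5\alpha\Delta$, and so does an initial part of a call of level $0$. Creating or releasing an anchor does not increase $\sigma$.

The computation preceding any forward step decomposes into at most $m+q\le2m$ completed calls at each level below $J$, and an initial part of one call of level $0$. So the forward step starts at a point $x$ with
$$d(x,x^*)\le\Delta+10pm\alpha\Delta<3\Delta/2.$$
Then $d(Ex,x^*)\le(1+\rho L)d(x,x^*)<2\Delta$, so $\tilde Ex=Ex$. □

**Theorem 3.6.** *Let Assumption 3.1 hold with $\mu>0$. Let $p\ge1$ and $\kappa=L/\mu$, and let $J\ge0$ be the least integer with $m^{J+1}\ge\kappa$. For $0<\varepsilon\le1/2$, Algorithm 3.2 produces, at the end of a cycle, a point $t_k$ with $d(t_k,x^*)\le\varepsilon\,d(t_0,x^*)$ and*
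$$k=O\Big(p^6\,\kappa^{1+1/p}\log(2\kappa^{1/p})\log\frac1\varepsilon\Big).$$
*For $p=2$ this is $O(\kappa^{3/2}\log(2\kappa)\log(1/\varepsilon))$. For $\kappa\ge2$ and $p=\lceil\log\kappa\rceil$ it is $O(\kappa\log^6\kappa\,\log(1/\varepsilon))$.*

*Proof.* By (3.1), $J\le p-1$. The number $\gamma=\rho\mu\tau_J=m^J/(2\kappa)$ lies in $[1/(2m),1/2]$, so $\alpha\le\gamma/16$. The exact map $S_J$ for $T=Q$ has Lipschitz constant at most $(1+\rho\mu)^{-\tau_J}\le1/(1+\gamma)$.

Apply Lemmas 3.4 and 3.5 with the gauge $V_0$ and $y=x^*$. Since $V_0(x^*)=0$, whenever $d(u,x^*)\le\Delta$ we get
$$d(\mathcal S_J[E]u,x^*)\le\Big(\frac1{1+\gamma}+\alpha\Big)d(u,x^*)\le\Big(1-\frac\gamma2\Big)d(u,x^*).$$
Hence at most $(3/\gamma)\log(1/\varepsilon)$ cycles are needed. By Lemma 3.3 they take at most $18(p+1)^2N\kappa\log(1/\varepsilon)$ steps, and (3.1) completes the proof. □

**Corollary 3.7.** *Let Assumption 3.1 hold with $\mu=0$, and let $0<\varepsilon\le L\Delta$. Run one cycle with the parameters $\kappa=7L\Delta/\varepsilon$ and $p=\lceil\log\kappa\rceil+2$, and with $J$ the least integer such that $m^{J-1}\ge\kappa$. The cycle takes $O(\kappa\log^8\kappa)$ steps, and the starting point $\hat x$ of its last call of level $0$ satisfies $\|F(\hat x)\|\le\varepsilon$.*

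*Proof.* We have $J\le p-1$, $m^J\le m^2\kappa$, $n=2$ and $\Lambda=O(\log p)$. Lemma 3.3 gives $O(p^7\Lambda^4\kappa)=O(\kappa\log^8\kappa)$ steps.

Put $\Psi_j(x)=\inf_{y\in\mathcal B}\{V_0(y)+3d(x,y)/r_j\}$. In the notation of the proof of Lemma 3.4, the estimates (3.6), (3.2) and (3.4) give
$$\Psi_j(x_{m-1})\le(1+\alpha m)V_0(z')\le(1+\alpha m)\Psi_{j+1}(u).$$
Following the last call down through the levels, we obtain $\Psi_0(\hat x)\le e^{1/32}\Psi_J(t_0)\le3e^{1/32}\Delta/r_J$. Since $r_0\le N$, (3.7) gives $\rho\|F(\hat x)\|\le2\Psi_0(\hat x)$. Finally $\rho r_J=m^{J-1}/L\ge\kappa/L$, so $\|F(\hat x)\|\le7L\Delta/\kappa=\varepsilon$. □

**Remark 3.8.** These bounds count all geometric operations. Each step uses one exponential map and at most one inverse exponential map or value of $F$, and no subproblem is solved. The constants are large, and we make no claim about practical performance.

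## 4. WORST-CASE EXAMPLES

We now prove the lower bound. The parameters of Section 3 are no longer used.

**Definition 4.1.** A *transport scheme* with size $N$ and bound $B\ge1$ builds a tree of at most $N+1$ points $x_0,x_1,\dots$, rooted at $x_0$. It works in stages $k=0,1,\dots$, as long as $x_k$ has been produced. In stage $k$ it reads $F(x_k)$, selects one index $j\le k$, and appends a possibly empty list of children of $x_j$ of the form
$$\exp_{x_j}\Big(\sum_{i=0}^kc_i\,\Pi_{j,i}F(x_i)\Big).\tag{4.1}$$
Here $\Pi_{j,i}$ is parallel transport from $x_i$ to $x_j$ along the geodesic edges of the tree. We require $|c_i|\le B$ and $|c_k|\ge1/B$. Coefficient vectors used in the same stage must be distinct, and any two must differ by at least $1/B$ in the last entry in which they differ.

All choices may be arbitrary deterministic functions of the manifold, the points produced and the values read so far. The bound $B$ must not depend on the problem.

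With step sizes in a fixed compact subset of $(0,\infty)$, the following are transport schemes with one new point per stage:

- both methods (1.3);
- the optimistic method $t_{k+1}=\exp_{t_k}(-2\rho F(t_k)+\rho\,\Gamma_{t_k,t_{k-1}}F(t_{k-1}))$;
- momentum methods with bounded coefficients whose past velocities are transported along the trajectory.

The next lemma also allows steps with $\rho_k=0$, as Algorithm 3.2 does.

**Lemma 4.2.** *For $p=1$ and any prescribed real coefficients, the iterates $t_0,\dots,t_n$ of (1.4) are points of a transport scheme, and $t_k$ has depth at most $k$.*

*Proof.* Consider the formal tree rooted at $t_0$ in which a child of $x$ is specified by a pair $(\alpha,\beta)$ with $\beta\ne0$, and stands for the point $\exp_x(\alpha v_x+\beta F(x))$. Here $v_x=-\exp_x^{-1}x'$ if $x$ has parent $x'$. At the root we take $v_x=0$ and $\alpha=0$.

We claim that $t_k$ is a vertex $x$ of depth at most $k$, and that $-\exp_{t_k}^{-1}t_{k-1}$ is a linear combination of $v_x$ and $F(x)$. Both the vertex and the combination depend only on the coefficients of (1.4). This is clear for $k=0$. If it holds for $k$, then $t_{k+1}=\exp_x(\alpha v_x+\beta F(x))$ for prescribed $\alpha,\beta$.

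If $\beta\ne0$, then $t_{k+1}$ is a child $y$ of $x$, reached with velocity $v_y$. If $\beta=0$ and $x$ is the root, the point does not move. Otherwise $x=\exp_{x'}\xi$, where $\xi$ is a combination of $v_{x'}$ and $F(x')$, and $t_{k+1}=\exp_{x'}((1+\alpha)\xi)$. For $\alpha\ne-1$ this is a child $y$ of $x'$, reached with velocity $\frac{\alpha}{1+\alpha}v_y$. For $\alpha=-1$ it is $x'$, reached with velocity $-\xi$. This proves the claim.

List the visited vertices in breadth-first order, and produce the children of $x_k$ in stage $k$. Each $v_x$ is a prescribed combination of transported field values at the ancestors of $x$, with a nonzero coefficient at the parent. So distinct children have distinct coefficient vectors, and $c_k=\beta\ne0$. There are finitely many coefficients, so a bound $B$ exists. □

**Example 4.3.** Fix $0<\nu\le1/3$ and $m\ge2$. Let $a:[0,\infty)\to(0,\infty)$ be smooth and convex, constant near $0$, with $a(u)=u$ for $u\ge1$. Then $0\le a'\le1$, $a(u)\ge u$ and $a(0)\le1$. Let $\chi\ge0$ be smooth and compactly supported in $(1,\infty)$, with $\int c\,\chi(c)\,dc\le1/2$, and put
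$$\Phi(u)=\int(u-c)_+^2\,\chi(c)\,dc.$$
On $\mathbb P=\mathbb R\times\mathbb R^m$, with points $(\phi,y)$, set
$$s=|y|,\qquad w=\cosh\nu\phi,\qquad u=s/w,\qquad b=w\,a(u),$$
$$f=s+w^2\Phi(u)=s+\int(s-cw)_+^2\,\chi(c)\,dc.$$
Define a metric and a vector field by
$$g=ds^2+b^2d\phi^2+f^2g_{S^{m-1}},\qquad F_0=\nu s\,\partial_s+\tanh(\nu\phi)\,\partial_\phi.$$
Where $u\ge1$, the base metric is $ds^2+s^2d\phi^2$, that of the plane in polar coordinates. For large $\phi$, the flow lines of $F_0$ there are close to logarithmic spirals. We shall choose $\chi$ so that these spirals act as barriers for all geodesics that are not almost exactly horizontal.

**Lemma 4.4.** *$(\mathbb P,g)$ is a Hadamard manifold. The field $F_0$ is smooth, $\nu$-strongly monotone and $\sqrt{1+\nu^2}$-Lipschitz on $\mathbb P$, and vanishes at $x^*=(0,0)$. Moreover,*
$$s\le d(\cdot,x^*)\le s+w/\nu,\qquad|f_\phi|\le\nu sf_s,\tag{4.2}$$
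*and $\|F_0\|=s\sqrt{\nu^2+\tanh^2\nu\phi}$ where $u\ge1$.*

*Proof.* Near the axis $y=0$ we have $g=|dy|^2+a(0)^2w^2d\phi^2$, so $g$ and $F_0$ are smooth. The metric is complete because $g\ge|dy|^2+a(0)^2d\phi^2$.

The base has curvature $-b_{ss}/b\le0$. Also $f_s\ge1$ and $\operatorname{Hess}s=bb_s\,d\phi^2\ge0$. Let $c>1$ and $v=s-cw$. Where $v>0$, the matrix of $\frac12\operatorname{Hess}v^2$ in the orthonormal polar frame is
$$\begin{pmatrix}1&-\dfrac{cw'}s\Big(1-\dfrac vs\Big)\\[2mm]-\dfrac{cw'}s\Big(1-\dfrac vs\Big)&\Big(\dfrac{cw'}s\Big)^2+\dfrac{v(s-c\nu^2w)}{s^2}\end{pmatrix}.$$
It is positive semidefinite because $0<v<s$ and $s>cw$. Integrating in $c$ gives $\operatorname{Hess}f\ge0$. By Lemma 2.4(i) and continuity at the axis, $\mathbb P$ is a Hadamard manifold.

Write $T=\tanh\nu\phi$. In the frame $e_1=\partial_s$, $e_2=\partial_\phi/b$, the horizontal block of $\nabla F_0$ is
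$$\begin{pmatrix}\nu&-Ta'\\Ta'&\nu+\nu(1-T^2)\,ua'/a\end{pmatrix}.$$
Its symmetric part is at least $\nu I$. Its norm is at most
$$\sqrt{\nu^2+T^2}+\nu(1-T^2)\le\sqrt{1+\nu^2},$$
since $2\nu\sqrt{1+\nu^2}\le1$. On vertical vectors, $\nabla F_0$ is multiplication by $F_0f/f$. From $F_0(s-cw)=\nu(s-cw+c/w)$ we get
$$F_0f=\nu s+2\nu(f-s)+\frac{2\nu}w\int(s-cw)_+\,c\,\chi(c)\,dc\in[\nu f,2\nu f].$$
This proves the monotonicity and Lipschitz bounds.

The function $s$ is $1$-Lipschitz. Going radially to the axis and then along it gives the upper bound on $d(\cdot,x^*)$. The bound on $f_\phi$ holds because $|cw'|\le\nu s$ whenever $s>cw$. The formula for $\|F_0\|$ is immediate. □

**Lemma 4.5.** *There is an absolute constant $C_0$ with the following property. Given $0<\varrho_1<(1+\nu^2)^{-1/2}$, $U\ge800$ and $c_0>0$, one can choose $\chi$ and numbers $\lambda\ge10$ and $W$ so that the following hold at every point $x$ with $400\le u(x)\le U/2$ and $w(x)\ge W$.*

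*(a) For every unit vector $e$ at $x$ and $0<r\le s(x)/\lambda$, there is a smooth field $Z$, supported in the open ball of radius $r$ about $x$, with $Z(x)=re$, $\|Z\|\le r$ and $\|\nabla Z\|\le C_0$.*

*(b) If the vertical component of a nonzero vector $\xi$ at $x$ has norm at least $c_0\|\xi\|/\lambda$, then*
$$s(\exp_x\xi)\ge\varrho_1s(x),\qquad|\phi(\exp_x\xi)-\phi(x)|\le2\pi.$$

*Proof.* Choose $\nu_1\in(\nu,1)$ and $0<\vartheta\le\log2$ such that
$$e^{-\vartheta_1}(1+\nu_1^2)^{-1/2}\ge\varrho_1,\qquad\text{where }\vartheta_1=\frac{\vartheta}{1-\nu/\nu_1}.$$
Let $\chi_0\ge0$ be smooth, compactly supported in $(1,\infty)$, nondecreasing on $[1,2]$ and equal to $1$ on $[2,U]$. Put $\chi(c)=k_\lambda c^\lambda\chi_0(c)$, with $k_\lambda>0$ chosen so that $\int c\chi=1/2$.

For $u\le U$, the substitution $c\mapsto e^{-\vartheta}c$ shows that $\Phi(e^{-\vartheta}u)\le e^{-\lambda\vartheta}\Phi(u)$. For $4\le u\le U$, integration by parts gives
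$$u\Phi'(u)=(\lambda+3)\Phi(u)+k_\lambda\int_1^2(u-c)^2c^{\lambda+1}\chi_0'(c)\,dc.$$
The last term is at most $k_\lambda u^22^{\lambda+1}$, while integration over $[5/2,3]$ gives $\Phi(u)\ge k_\lambda u^2(5/2)^\lambda/32$. So we can take first $\lambda$ and then $W$ so large that, with $\eta=c_0/\lambda$,
$$u\Phi'(u)\le2\lambda\Phi(u),\qquad\Phi(e^{-\vartheta}u)\le\frac\eta3\Phi(u),\qquad u\le\frac\eta3W\Phi(u)\qquad(4\le u\le U).\tag{4.3}$$

(a) Since $b\ge s$, the ball of radius $s(x)/10$ about $x$ lies in $\{4\le u\le U\}$. There (4.2) and (4.3) give $\|\operatorname{grad}f\|/f\le4\lambda/s$. Extend $e$ to the field $Y=\alpha_1e_1+\alpha_2e_2+\bar Y/f$, where $\alpha_1,\alpha_2$ are constants and $\bar Y$ is the tangential part on $S^{m-1}$ of a constant vector tangent to the sphere at the angular position of $x$. Then $\|Y\|\le1$, and Lemma 2.4(ii) bounds $\|\nabla Y\|$ by an absolute multiple of $\lambda/s$. Take $Z=r\,\psi(d(\cdot,x)/r)\,Y$ for a fixed cutoff function $\psi$.

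(b) Follow the unit-speed ray from $x$ in the direction $\xi$. A subscript $0$ denotes a value at $x$.

*Step 1: the barrier.* By Lemma 2.4(iii), the product of $f$ and the vertical speed is constant. Hence $f\ge\eta f_0$ along the ray. We claim that
$$s\ge e^{-\vartheta}s_0\min\{1,w/w_0\}\ge s_0\,e^{-\vartheta-\nu|\phi-\phi_0|}.\tag{4.4}$$
The second inequality follows from $|w'|\le\nu w$. Suppose the first fails at some point. Then $w^2\Phi(s/w)\le w_0^2\Phi(e^{-\vartheta}u_0)$. For $w\le w_0$ this holds because $\Phi$ is nondecreasing. For $w\ge w_0$ it holds because $\int(s-cw)_+^2\chi$ is nondecreasing in $s$ and nonincreasing in $w$. Now (4.3) gives
$$f\le s_0+w_0^2\Phi(e^{-\vartheta}u_0)\le\tfrac23\eta\,w_0^2\Phi(u_0)<\eta f_0,$$
a contradiction.

*Step 2: the angle.* As long as $|\phi-\phi_0|\le2\pi$, we have $s\ge s_0/18$ and $w\le9w_0$. So $u>1$, and the base is flat. Suppose that $|\phi-\phi_0|$ first reaches $2\pi$ at a point where $s=s_1$.

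In the base, the first quarter turn has length at least $s_0$, the next half turn at least $\pi s_0/18$, and the last quarter turn at least $s_1$. The path that goes radially to the axis, along it, and radially out again has length at most $s_0+s_1+18\pi w_0$. Since $s_0\ge400w_0$, this path is shorter, contrary to (P1). Thus $|\phi-\phi_0|<2\pi$ on the whole ray.

*Step 3: the radius.* Put $X=\dot s$ and $Y=s\dot\phi$. By Lemma 2.4(iii) and (4.2),
$$\dot X=Y^2/s+P_1,\qquad\dot Y=-XY/s+P_2,\qquad|P_2|\le\nu P_1,$$
where $P_1,P_2$ are the polar components of the acceleration in the base. So $s$ is convex, and it suffices to consider the initial interval $I$ on which $X<0$.

As long as $|X|>\nu_1|Y|$, we have $|\phi-\phi_0|\le\nu_1^{-1}\log(s_0/s)$, and (4.4) gives $s\ge e^{-\vartheta_1}s_0$. If this covers $I$, we are done. Otherwise let $t_1\in I$ be the first time with $|X|\le\nu_1|Y|$. Then $s(t_1)\ge e^{-\vartheta_1}s_0$. The function $H=(1+X^2/Y^2)/s^2$ satisfies
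$$\dot H=\frac{2X}{s^2Y^2}\Big(P_1-\frac XYP_2\Big),$$
which is nonpositive while $X<0$ and $|X|<|Y|$. During that time $1+X^2/Y^2=s^2H$ is also nonincreasing. Hence $|X|\le\nu_1|Y|$ persists on the rest of $I$, and there
$$s^{-2}\le H\le H(t_1)\le(1+\nu_1^2)\,s(t_1)^{-2}.$$
This gives $s\ge\varrho_1s_0$. □

**Theorem 4.6.** *Let $\mu>0$, $\kappa=L/\mu\ge4$ and $0<\varrho<\sqrt{1-\kappa^{-2}}$. For every transport scheme there are a Hadamard manifold, a starting point $x_0$, and a smooth, globally $\mu$-strongly monotone and $L$-Lipschitz field $F$ with a zero $x^*\ne x_0$, such that every point $x$ of depth $n$ produced by the scheme satisfies*
$$d(x,x^*)\ge\varrho^nd(x_0,x^*),\qquad\|F(x)\|\ge\varrho^n\|F(x_0)\|.$$

*Proof.* Choose $\nu\le1/3$ and $\varrho_1\ge1/2$ with
$$\sqrt{1+\nu^2}/\nu<\kappa,\qquad\varrho<\varrho_1<(1+\nu^2)^{-1/2}.$$
Multiplying all fields by a constant only changes the bound $B$ of the scheme. We may therefore assume $\mu<\nu$ and $\sqrt{1+\nu^2}<L$.

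*Choice of the manifold.* Let $N$ be the size of the scheme. Take $\epsilon\in(0,1)$ with
$$(N+1)C_0\epsilon\le\min\{\nu-\mu,\ L-\sqrt{1+\nu^2}\},$$
and take $u_0\ge\max\{400\cdot18^N,1/\nu\}$. Put
$$M=2\big(1+(N+1)BL\big)^N,\qquad U=2\cdot9^NMu_0,\qquad c_0=\frac{(\epsilon/B)^{N+1}}{2^NM}.$$
Use Example 4.3 with $m=(N+1)(N+4)$ and with $\chi,\lambda,W$ from Lemma 4.5. Choose $x_0$ with $u(x_0)=u_0$ and $w(x_0)\ge9^NW$. Write $s_0=s(x_0)$, $\phi_0=\phi(x_0)$ and
$$r_k=(\epsilon/B)^k\,2^{-N}s_0/\lambda.$$

*Construction of the field.* We start with $F=F_0$ and add one bump $\epsilon Z_k$ in each stage. The bumps vanish at $x^*$, and by the choice of $\epsilon$ the field remains $\mu$-strongly monotone and $L$-Lipschitz. Since $d(x_0,x^*)\le2s_0$ and $\|F\|\le Ld(\cdot,x^*)$, all points lie within $Ms_0$ of $x^*$, and all vectors in (4.1) have norm at most $Ms_0$.

We maintain two properties. At the start of stage $k$, the existing points are at mutual distance at least $r_k$. Every existing point $x$ of depth $n$ satisfies
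$$s(x)\ge\varrho_1^ns_0,\qquad|\phi(x)-\phi_0|\le2\pi n.\tag{4.5}$$
Together with $s(x)\le Ms_0$, (4.5) implies that Lemma 4.5 applies at $x$, and that $r_k\le s(x)/\lambda$.

At the start of stage $k$, choose a unit vector $\zeta_k$ at $x_k$ orthogonal to the following vectors, for all $j\le k$:

- $\Pi_{k,j}F(x_j)$, for the current field $F$;
- $\Pi_{k,j}e_1(x_j)$ and $\Pi_{k,j}e_2(x_j)$;
- $\Pi_{k,j}\exp_{x_j}^{-1}x$, for every existing point $x$.

These are at most $m$ conditions in dimension $m+1$. Let $Z_k$ be the field of Lemma 4.5(a) for $x_k$, $\zeta_k$ and $r_k$. Add $\epsilon Z_k$ to $F$, and let the scheme read $F(x_k)$. By the separation property, the values read earlier are unchanged.

Let $\exp_{x_j}\xi$ be a point produced in this stage. The unit vector $\Pi_{j,k}\zeta_k$ is vertical, it is orthogonal to $\exp_{x_j}^{-1}x$ for every existing $x$, and
$$|\langle\xi,\Pi_{j,k}\zeta_k\rangle|=|c_k|\,\epsilon r_k\ge r_{k+1}\ge c_0\|\xi\|/\lambda.$$
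Lemma 4.5(b) gives (4.5) for the new point. By (P1), it is at distance at least $r_{k+1}$ from the existing points.

Now take two new points, whose coefficient vectors differ last in entry $i$. The difference of their initial vectors has inner product with $\Pi_{j,i}\zeta_i$ of modulus at least $\epsilon r_i/B\ge r_{k+1}$. By (P1) they too are at distance at least $r_{k+1}$. This completes the induction. The scheme, run on the final field, produces exactly these points.

*Conclusion.* By (4.2) and (4.5),
$$d(x,x^*)\ge\varrho_1^n\Big(1+\frac1{\nu u_0}\Big)^{-1}d(x_0,x^*).$$
At every point produced, $\|F\|/s$ differs from $\sqrt{\nu^2+\tanh^2\nu\phi}$ by at most $(N+1)\epsilon$. In the choices above, $\epsilon$ may be taken arbitrarily small, and $u_0$ and $\phi_0$ arbitrarily large. So both $d(x,x^*)/d(x_0,x^*)$ and $\|F(x)\|/\|F(x_0)\|$ can be made at least $(\varrho/\varrho_1)\varrho_1^n$, which is at least $\varrho^n$ for $n\ge1$. The case $n=0$ is trivial. □

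**Corollary 4.7.** *Let $\kappa=L/\mu\ge4$ and $n\ge1$. For the method (1.4) with $p=1$,*
$$\min_{(\theta_{k,1},\,\rho_k)}\ \sup_{(\mathbb P,F,t_0)}\ \frac{\|F(t_n)\|}{\|F(t_0)\|}=(1-\kappa^{-2})^{n/2}.$$
*The minimum is over all prescribed real coefficients, and it is attained without inertia. The supremum is over all Hadamard manifolds, globally $\mu$-strongly monotone $L$-Lipschitz fields, and starting points with $F(t_0)\ne0$. Moreover, guaranteeing $d(t_n,x^*)\le\varepsilon\,d(t_0,x^*)$ on this class requires $n\ge2(\kappa^2-1)\log(1/\varepsilon)$.*

*Proof.* Combine Lemma 4.2, Theorem 4.6 and (2.1). For the last assertion use $-\log(1-\kappa^{-2})\le1/(\kappa^2-1)$. □

**Remark 4.8.** The lower bound concerns guarantees that hold uniformly over all Hadamard manifolds. It does not exclude faster rates on a fixed manifold or under a fixed curvature bound. It also does not cover methods that solve proximal subproblems, such as that of [1], or methods that apply $\exp^{-1}$ to two points that are not joined by an edge of their tree.

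## 5. CONCLUSIONS

For unconstrained strongly monotone Lipschitz problems, a second inertial step in Polyak's method gives a polynomial improvement in the worst case over Hadamard manifolds. With one inertial step and prescribed coefficients, the best possible complexity is of order $\kappa^2\log(1/\varepsilon)$, and the standard Riemannian extragradient methods do no better with step sizes in a fixed range. With $p$ inertial steps the exponent of $\kappa$ is at most $1+1/p$, and it tends to the Euclidean optimum as $p$ grows.

We have not shown that $1+1/p$ is sharp for $p\ge2$. In particular, we do not know whether some fixed number of inertial steps attains the exponent $1$. The extension to constrained and to pseudomonotone problems also remains open.
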